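# How Much Can Fair-Learn Promise? A Sharp 1 − 1/e Threshold for Bandits with Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fair-Learn meta-algorithm of Patil, Ghalme, Nair and Narahari gives each of $k$ arms a prescribed fraction of the pulls at every round, provided that every fraction is below $1/k$. We ask what it guarantees without this cap. If the fractions sum to $\rho$, we show that its worst-case deficit is exactly $\ln\frac1{1-\rho}$. Hence it is fair for all quota vectors of total at most $\rho$ if and only if $\rho\le 1-1/e$. Above this threshold there are quotas that Fair-UCB violates infinitely often, almost surely. We then allow $m$ pulls per round. For $m\ge2$ and quotas at most $\gamma<1$, the largest total quota that is always honoured is exactly $m-(m-\gamma)e^{\gamma-1}$. At total quota $\rho m$, the worst-case deficit is $(1+o(1))\ln\frac1{1-\rho}$ as $\rho\to1$, uniformly in $m$. None of these bounds depends on the number of arms.

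## 1 Introduction

In a multi-armed bandit problem, a decision maker repeatedly chooses among $k$ arms with unknown reward distributions. The Fair-MAB problem of Patil et al. [1] adds a quota $r_i$ for each arm: after every round $t$, arm $i$ must have received $\lfloor r_it\rfloor$ pulls, up to a tolerance $\alpha$. Their meta-algorithm, Fair-Learn, pulls the arm that is furthest behind whenever some arm is behind by more than $\alpha$. It leaves all other rounds to an arbitrary learning algorithm. They prove that this rule is fair when every $r_i<1/k$.

Quotas are often unequal. A platform may promise one advertiser a fifth of its impressions and promise small shares to a thousand others. The guarantee of [1] does not cover this case, and some restriction is needed. Take $r=(0.8,0.15,0)$ and $\alpha=0$, and let the learner pull arm 3 first. Fair-Learn then pulls arms $1,1,2$, so after four rounds arm 1 has two pulls and is owed three.

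*How large a share of the rounds can Fair-Learn safely promise, however that share is divided?* One might expect the answer to shrink with $k$, since the rule "serve the largest deficit" can fall behind by $\Theta(\log k)$ when all rounds are promised [5]. In fact the answer is a constant.

**Our contributions:** Section 3 shows that the constant is $1-1/e$ and determines the worst-case deficit at every total quota below one. The upper bound holds for every learner. For $\alpha=0$, so does the lower bound.

Section 4 treats $m$ pulls per round, which is the setting of Li et al. [3] with all arms available. An arm can be pulled only once per round, so it can remain far behind while other arms are being served. We nevertheless obtain the exact fairness threshold for every $m$ and every cap on the quotas. Beyond the threshold we determine the worst-case deficit up to an additive lower-order term. The best general bound we know for this rule with unit service is $O(\log k)$ [8].

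The proofs are in Section 5. Section 6 compares the results and methods with earlier work.

## 2 The Model

### 2.1 The Fair-MAB Problem

In round $t=1,2,\dots$ an algorithm pulls a set $P_t$ of $m\le k$ distinct arms and observes their rewards. The problem of [1] is the case $m=1$. The quotas are $1\ge r_1\ge\dots\ge r_k\ge0$. We write
$$R=\sum_i r_i,\qquad \rho=R/m,\qquad \ell(\rho)=\ln\frac1{1-\rho},$$
and assume that the *load* $\rho$ lies in $(0,1)$. We also write $x^+=\max(x,0)$.

### 2.2 Notion of Fairness

Let $N_{i,t}$ be the number of pulls of arm $i$ in the first $t$ rounds.

**Definition 1** ([1]). An algorithm is *$\alpha$-fair* if $\lfloor r_it\rfloor-N_{i,t}\le\alpha$ for all $i$ and $t$.

The left side is an integer, so we take $\alpha\ge0$ to be an integer. The *deficit* of arm $i$ at time $t\ge0$ is
$$d_i(t)=r_it-N_{i,t}-\alpha .$$
An algorithm is $\alpha$-fair exactly when all deficits stay below $1$.

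### 2.3 The Algorithm

In round $t$, **Fair-Learn** examines the deficits $d_i(t-1)$.

- If at least $m$ are positive, it pulls $m$ arms with the largest deficits, breaking ties arbitrarily.
- Otherwise it pulls all arms with positive deficit, and the learner chooses the remaining arms.

For $m=1$ this is the algorithm of [1]. It is called Fair-UCB when the learner is UCB1, which maximizes the empirical mean plus $\sqrt{2\ln t/N_{i,t-1}}$.

## 3 The Fairness Guarantee of Fair-Learn

Throughout this section $m=1$.

**Theorem 1.** *For every learner, every reward sequence, and all $i$ and $t$,*
$$d_i(t)\ \le\ \Phi(r):=\sum_{j=1}^{k-1}\frac{r_j}{1-\sum_{l<j}(r_l-r_j)}\ <\ \ell(\rho).$$

If every quota is at most $1/(k-1)$, then each term of $\Phi(r)$ is at most $1/(k-1)$, with equality only when $r_j=1/(k-1)$. Since $\rho<1$, this gives $\Phi(r)<1$. Thus Theorem 1 contains the fairness theorem of [1].

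The bound $\ell(\rho)$ cannot be improved.

**Theorem 2.** *For every $\rho\in(0,1)$ and $\eta>0$, there are a quota vector of total at most $\rho$ and an integer $Q$ with the following properties.*

1. *If $\alpha=0$, then for every learner and reward sequence some deficit exceeds $\ell(\rho)-\eta$ within $Q$ rounds.*
2. *Let $\alpha$ be arbitrary, let each arm have i.i.d. rewards in $[0,1]$, and let the best arm be unique. Almost surely, Fair-UCB has a deficit exceeding $\ell(\rho)-\eta$ in all but finitely many of the intervals $[nQ,(n+1)Q]$.*

Since $\lfloor r_it\rfloor-N_{i,t}=\alpha+\lfloor d_i(t)\rfloor$, the two theorems answer our question.

**Corollary 1.** *Over all $k$, all quota vectors of total at most $\rho$, and all runs of Fair-Learn, the largest value of $\lfloor r_it\rfloor-N_{i,t}$ is*
$$\alpha+\lceil\ell(\rho)\rceil-1 .$$
*In particular, Fair-Learn is $\alpha$-fair for all these vectors if and only if $\rho\le1-1/e$.*

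Each additional pull of permitted shortfall therefore divides by $e$ the share of rounds that must be left unpromised.

## 4 Fairness with Multiple Plays

With one pull per round, the worst instances can be built from tiny quotas alone. With several pulls, a large quota lowers the threshold.

**Theorem 3.** *Let $m\ge2$ and $\gamma\in(0,1)$. Fair-Learn is $\alpha$-fair for every learner and every quota vector with $r_1\le\gamma$ and total at most $R$ if and only if*
$$R\ \le\ m-(m-\gamma)e^{\gamma-1}.$$

As $\gamma\to0$, the critical load tends to $1-1/e$ for every $m$. As $\gamma\to1$, the critical total quota tends to $1$, however large $m$ is. The next theorem shows that the violations above the threshold remain small, even without a cap.

**Theorem 4.** *Let $m\ge1$ and $D=\ell\big((r_1+\dots+r_m)/m\big)$, so that $D\le\ell(\rho)$. For every learner, every reward sequence, and all $i$ and $t$,*
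$$d_i(t)\ \le\ \ell(\rho)+\ln(D+5)+4 .$$
*Conversely, for every $m$, the supremum of the deficits over instances of load at most $\rho$ is at least $\ell(\rho)$.*

The worst-case deficit is thus $(1+o(1))\ell(\rho)$ as $\rho\to1$, uniformly in $m$. It is $\ell(\rho)+O(1)$ when the quotas are bounded away from $1$.

## 5 Proof of Theoretical Results

All upper bounds rest on one counting argument. We draw a supporting line of slope $\sigma$ under the graph of the $m$-th largest deficit. Apart from arms that start above this line, only arms with quota greater than $\sigma$ can keep up with it. This limits how long the graph can stay above the line. Integrating over $\sigma$ then bounds the height of the graph.

Put $y_i(t)=d_i(t)-r_i$. Then $y_i(0)\le0$, and for $t\ge1$,
$$y_i(t)=d_i(t-1)-\mathbf 1\{i\in P_t\}=y_i(t-1)+r_i-\mathbf 1\{i\in P_t\}.$$
The *level* $L(t)$ is the positive part of the $m$-th largest of the deficits $d_i(t-1)$. Set $L(0)=0$ and $P_0=\emptyset$, and note that $L(1)=0$. The definition of the algorithm gives the following.

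**Observation 1.** *For all $t\ge0$:*

1. *If $i\notin P_t$, then $y_i(t)\le L(t)$.*
2. *If $i\in P_t$ and $L(t)>0$, then $y_i(t)\ge L(t)-1$.*
3. *$L(t+1)\ge L(t)-1$.*

Fix a time $T\ge1$. For $\sigma\ge0$, call arm $i$ *fast* if $r_i>\sigma$ and *slow* otherwise. Let $K(\sigma)$ be the number of fast arms, and let
$$F(\sigma)=\sum_i(r_i-\sigma)^+,\qquad B(\sigma)=\min_{0\le t\le T}\big(L(t)+\sigma(T-t)\big).$$
For $\sigma>0$, let $\tau$ be the largest minimizer, and put $b=L(\tau)$ and $u=u(\sigma)=T-\tau$. Thus $B(\sigma)=b+\sigma u$. The rounds $\tau+1,\dots,T$ form the *window*.

The functions $F$ and $B$ are continuous and piecewise linear. Except at finitely many points,
$$F'=-K,\qquad B'=u.$$
Moreover $F(0)=R$, $B(0)=0$, and $B(\sigma)=L(T)$ for large $\sigma$.

**Lemma 1.** *For $\sigma>0$, let $C=\{i:y_i(\tau)>b\}$ and $U=\{i:y_i(T)>B(\sigma)\}$. Then $C\subseteq P_\tau$. A slow arm outside $C$ is not pulled in the window and is not in $U$. Furthermore,*
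$$(m-F)u+\sum_{i\in U}\big(y_i(T)-B+1\big)\ \le\ K+X, \tag{1}$$
*where*
$$X=\sum_{i\in C}\big(y_i(\tau)-b\big)+\big|\{i\in C: i\text{ is slow}\}\big| .$$

*Proof.* Observation 1(1) gives $C\subseteq P_\tau$. Let $v_i(t)=y_i(t)-b-\sigma(t-\tau)$, and let $n_i(t)$ count the pulls of arm $i$ in rounds $\tau+1,\dots,t$. For $\tau\le t\le T$,
$$n_i(t)+v_i(t)=v_i(\tau)+(r_i-\sigma)(t-\tau)\ \le\ M_i:=v_i(\tau)^++(r_i-\sigma)^+u. \tag{2}$$
Since $\tau$ is the largest minimizer, $L(t)>b+\sigma(t-\tau)>0$ throughout the window. By Observation 1(2), an arm pulled in a round $t$ of the window has $v_i(t)>-1$.

Let $\chi_i=n_i(T)+\mathbf 1\{i\in U\}(v_i(T)+1)$.

*Case 1: $i\in U$.* Here $v_i(T)>0$. Applying (2) at $T$ gives $M_i>0$ and $\chi_i\le M_i+1$.

*Case 2: $i\notin U$ and $i$ is pulled in the window.* Applying (2) at its last pull gives $1\le\chi_i<M_i+1$. Again $M_i>0$.

In the remaining case $\chi_i=0$. A slow arm outside $C$ has $M_i=0$, so it falls under neither Case 1 nor Case 2. Summing $\chi_i\le M_i+1$ over all other arms, and using $\sum_in_i(T)=mu$, gives (1). ∎

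### Proof of Theorem 1

Since $L(T)=\max_id_i(T-1)^+$, it suffices to bound $L(T)$. Fix $\sigma>0$. We have $\tau\ge1$ because $L(1)=0$. The arm pulled in round $\tau$ has $v_i(\tau)\le-1$, and all others have $v_i(\tau)\le0$. Hence $C=\emptyset$, and only fast arms are pulled in the window.

For a fast arm $j$, put
$$g_j=(r_j-\sigma)u-\big(B(r_j)-B(\sigma)\big).$$
This is nonnegative because $B(r_j)\le b+r_ju$. If $j$ is pulled in the window, last in round $t$, then
$$y_j(T)\ge L(t)-1+r_j(T-t)\ge B(r_j)-1 .$$
The equality in (2) then gives $n_j(T)\le1+v_j(\tau)+g_j$. So every fast arm has $n_j(T)\le1+g_j$, and a fast arm pulled in round $\tau$ has $n_j(T)\le g_j$. Summing over the fast arms,
$$(1-F)u+\Psi\le\min(K,k-1), \tag{3}$$
where
$$\Psi(\sigma)=\sum_{r_j>\sigma}\big(B(r_j)-B(\sigma)\big)=\int_\sigma^\infty Ku .$$

Let $W(\sigma)=\sigma/(1-F(\sigma))$. Almost everywhere,
$$W'=\frac{1-\sum_{r_j>\sigma}r_j}{(1-F)^2}>0,\qquad W'(1-F)+WK=1 .$$
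Multiply (3) by $W'$ and integrate over $(0,\infty)$. By Fubini's theorem $\int W'\Psi=\int WKu$, so
$$L(T)=\int_0^\infty u\ \le\ \int_0^\infty W'\min(K,k-1)=\sum_{j=1}^{k-1}W(r_j)=\Phi(r).$$

Finally, write $R_j=r_1+\dots+r_j$. Then
$$W(r_j)\le\frac{r_j}{1-R_{j-1}}\le\ln\frac{1-R_{j-1}}{1-R_j},$$
and the second inequality is strict when $r_j>0$. Summing over $j\le k$ gives $\Phi(r)<\ell(\rho)$. ∎

### Proof of Theorem 2

The following lemma supplies all our lower bounds. It uses groups of arms whose quotas lie on widely separated scales. Each group holds the level up long enough for the next faster group to start from that level.

**Lemma 2.** *Let $m\ge1$, $0<R<m$, $0\le g\le\min(1,R)$ and $\eta>0$. There are a list of positive rational quotas and a common multiple $Q$ of their denominators such that:*

1. *The quotas total at most $R$. One is at most $\max(g,\eta)$, and the distinct values of the others sum to at most $\eta$.*
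2. *Consider any instance that contains arms with these quotas, called the* core. *Suppose all core deficits are nonnegative at a time $t_0$ divisible by $Q$. Then, whatever the learner does, at some time in $[t_0,t_0+Q]$ some deficit exceeds*
$$H:=g+\ln\frac{m-g}{m-R}-\eta .$$

*Proof.* By decreasing $\eta$ we may assume $H>0$.

*The quotas.* Choose a reduced fraction $g_0=p_0/q_0\in(0,1)$ with $g_0\le\max(g,\eta)$, an integer $G$, a rational $\mu>0$ and $\delta\in(0,\frac12)$ such that $g_0+G\mu\le R$ and
$$g_0-\frac1{q_0}+(1-2\delta)\sum_{j=1}^G\frac{\mu}{c_j}>H,\qquad\text{where } c_j=m-g_0-(j-1)\mu. \tag{4}$$
This is possible. Take $g_0<R$ close to $g$ with a large denominator, and note that the sum is a Riemann sum tending to $\ln\frac{m-g_0}{m-R}$ as $\mu\to0$ and $G\mu\to R-g_0$.

Group $0$ is a single arm of quota $g_0$. For $1\le j\le G$, group $j$ has $\mu q_j$ arms of quota $1/q_j$. The integers $q_1,\dots,q_G$ are chosen in this order. Each makes $\mu q_j$ an integer and is sufficiently large in terms of all earlier choices. In particular, we require $\sum_{j\ge1}1/q_j\le\eta$ and
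$$\delta\mu q_j\ge\nu_j(H+1)+m, \tag{5}$$
where $\nu_j$ is the number of arms in groups $0,\dots,j-1$. Let $Q>\mu q_G/c_G+1$ be a multiple of $q_0,\dots,q_G$.

Suppose, for a contradiction, that all deficits are at most $H$ on $[t_0,t_0+Q]$. For $h\ge0$, call an interval of times *$h$-high* if at each of its times at least $m$ arms have deficit greater than $h$. In the round following such a time, only arms with deficit greater than $h$ are pulled.

*Climbing.* Let $j\ge1$. Suppose that at time $t_1$ all core deficits exceed $-1$, and those of group $j$ exceed $h-1/q_j$. In the next $u$ rounds, each arm $i$ of groups $0,\dots,j-1$ receives at least $r_iu-(H+1)$ pulls. Group $j$ therefore receives at most $c_ju+\nu_j(H+1)$ pulls.

By (5), if $u\le(1-\delta)\mu q_j/c_j$, then at least $m$ arms of group $j$ receive no pull. Their deficits at time $t_1+u$ exceed $h+(u-1)/q_j$. Hence the times $t_1+u$ with $1\le u\le(1-\delta)\mu q_j/c_j$ form an $h$-high interval. This interval ends with an $\big(h+(1-2\delta)\mu/c_j\big)$-high interval containing at least $\delta\mu q_j/c_j-2$ times.

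Apply this first with $j=G$, $t_1=t_0$ and $h=0$, and call the resulting $0$-high interval $I$. All core deficits exceed $-1$ at time $t_0+1$, and hence throughout $I$. The rest of the argument takes place inside $I$.

*Aligning.* Consider an $h$-high subinterval of $I$, so that $h\le H$. Consider also a group whose quota is the reduced fraction $\sigma=p/q$. Its arms are not pulled while their deficits are at most $h$. After $\lceil H/\sigma\rceil$ rounds, their deficits therefore exceed $h-1$, and they continue to do so in this subinterval.

These deficits are all congruent to $\sigma t$ modulo $1$, which runs through all multiples of $1/q$. So within $q$ further rounds there is a time at which they all lie in
$$(h-1/q,\ h]+\{0,1,2,\dots\}. \tag{6}$$

*Iterating.* Align and then climb with groups $G-1,\dots,1$ in turn. The number of rounds needed for group $j$ is bounded independently of $q_{j+1}$. These rounds therefore fit inside the high interval produced by group $j+1$. We end with an $h$-high interval, where $h=(1-2\delta)\sum_j\mu/c_j$, and it is long enough to align group $0$.

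By (6), the deficit of the arm in group $0$ then either exceeds $h+1-1/q_0$ or lies in $(h-1/q_0,h]$. In the second case the arm is not pulled in the next round. Either way its deficit comes to exceed $h+g_0-1/q_0$. By (4) this is greater than $H$, a contradiction. ∎

To prove Theorem 2, apply Lemma 2 with $m=1$, $g=0$, $R=\rho-2\eta'$ and accuracy $\eta'$, where $\eta'$ is so small that $\ell(\rho-2\eta')-\eta'\ge\ell(\rho)-\eta$. Add one spare arm for each distinct quota value. The total quota is at most $\rho$, and any given arm is avoided by some core.

For part 1, all deficits are zero at $t_0=0$, so the lemma applies.

For part 2, Theorem 1 gives $N_{i,t}\ge r_it-O(1)$, and every $r_i$ is positive. The confidence terms of UCB1 thus tend to zero, and the empirical means converge almost surely. From some time on, the learner chooses only the best arm.

Every other arm is then pulled only when its deficit is positive, so its deficit eventually stays above $-1$. At multiples of $Q$ this deficit is an integer, and hence nonnegative. Lemma 2 now applies at every large multiple of $Q$, with a core that avoids the best arm. ∎

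The same reasoning gives the following, for every $m$ and $\alpha$.

**Observation 2.** *Add $m$ arms of quota zero to the core, and let the learner choose only these arms. Then the hypothesis of Lemma 2(2) holds at every large multiple of $Q$.*

### Proof of Theorem 3

Let $R^*=m-(m-\gamma)e^{\gamma-1}$. Then $\gamma<R^*<m$ and $\gamma+\ln\frac{m-\gamma}{m-R^*}=1$.

If $R>R^*$, apply Lemma 2 and Observation 2 with $g=\gamma$ and a small $\eta\le\gamma$. They give a deficit greater than $1$.

Now let the total quota be $R\le R^*$. We show by induction on $T$ that $d_i(T)<1$ for all $i$. This is clear for $T=0$. If it holds before $T$, then an arm $j$ pulled in a round $t\le T$ has $y_j(t)=d_j(t-1)-1<0$. Hence $C=\emptyset$ and $X=0$ in Lemma 1, for every $\sigma$.

Fix an arm $i$. If $y_i(T)\le0$, then $d_i(T)\le\gamma<1$. Otherwise, consider any $\sigma>0$ with $B(\sigma)<y_i(T)$. Then $i\in U$, so $i$ is fast, and (1) gives $(m-F)u<K-1$. With $F_i(\sigma)=\sum_{j\ne i}(r_j-\sigma)^+$, this implies
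$$B'(\sigma)<\frac{-F_i'(\sigma)}{m-r_i-F_i(\sigma)}$$
at all but finitely many such $\sigma$.

These $\sigma$ form an interval $(0,\sigma^*)$ with $\sigma^*\le r_i$ and $B(\sigma^*)=y_i(T)$. Integrating over it gives $y_i(T)<\ln\frac{m-r_i}{m-R}$. For $m\ge2$ the function $x+\ln(m-x)$ is nondecreasing on $[0,1]$. Therefore
$$d_i(T)<r_i+\ln\frac{m-r_i}{m-R}\le\gamma+\ln\frac{m-\gamma}{m-R^*}=1. \qquad∎$$

### Proof of Theorem 4

The lower bound follows from Lemma 2 with $g=0$ and Observation 2.

For the upper bound, the term $X$ in (1) no longer vanishes. We choose $T$ so that the sum over $U$ cancels most of it.

Fix a horizon $T_0$. Let $z_1(t)\ge z_2(t)\ge\cdots$ be the numbers $y_i(t)^+$ in decreasing order, followed by zeros. Define the records
$$Z_j=\max_{t\le T_0}\big(z_1(t)+\dots+z_j(t)\big),\qquad Z_0=0,$$
and let $t_j$ be the first time at which $Z_j$ is attained. All deficits up to $T_0$ are at most $Z_1+1$, so we may assume $Z_1>0$. Then $t_j\ge1$ for all $j\ge1$. Put $s=e^{-D}$, so that $sm=m-(r_1+\dots+r_m)$. Define
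$$A_n=\frac{Z_m-Z_{m-n}}n\quad(1\le n\le m),\qquad E_n=\frac{Z_{m+n}-Z_m}n\quad(n\ge1).$$

**Lemma 3.**

1. *$Z_1\le A_m+1$.*
2. *$A_m\le A_n+\ln(m/n)$ for $1\le n\le m$.*
3. *$z_{m+n+1}(t_{m+n})\ge E_n-1$, and $E_n\le E_{n'}+\ln(n'/n)$ for $1\le n\le n'$.*
4. *$A_a\le E_a+1$ for some integer $a$ with $sm<a\le m$.*

*Proof.* Fix $j\ge1$ and work at time $t=t_j$. Let $S$ be a set of arms supplying the positive entries among $z_1,\dots,z_j$, and let $w=|S\cap P_t|$. Since the record is first attained at $t$, the sum $\sum_{i\in S}y_i$ increased in round $t$. Hence $w<\sum_{i\in S}r_i$. In particular, $w<|S|\le j$ and $w<m$. We claim that
$$z_{w+1}\le z_{j+m-w}+1. \tag{7}$$

Some arm of $S$ was not pulled, and it has $y_i\le L(t)$. So every arm with $y_i>L(t)$ lies in $S\cap P_t$, which gives $z_{w+1}\le L(t)$.

Every pulled arm has $y_i^+\ge L(t)-1$, and some pulled arm lies outside $S$. If $|S|=j$, then all $j+m-w$ arms of $S\cup P_t$ have $y_i^+\ge L(t)-1$. If $|S|<j$, the pulled arm outside $S$ has $y_i^+=0$, so $L(t)\le1$. In both cases $z_{j+m-w}\ge L(t)-1$. This proves (7).

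*Part 1.* For $j=1$, (7) gives $Z_1\le z_m+1\le A_m+1$.

*Part 2.* For $j=m-n$ with $1\le n<m$, (7) gives
$$Z_j-Z_{j-1}\le z_j\le z_m+1\le A_n+1 .$$
Hence $A_{n+1}\le A_n+\frac1{n+1}$, and we sum these inequalities.

*Part 3.* For $j=m+n$, (7) gives
$$Z_{j+1}-Z_j\ge z_{j+1}\ge z_{m+1}-1\ge E_n-1 .$$
Hence $E_{n+1}\ge E_n-\frac1{n+1}$, and we sum again.

*Part 4.* For $j=m$, put $a=m-w>sm$. Then (7) gives $A_a\le z_{w+1}\le z_{m+a}+1\le E_a+1$. ∎

Take $a$ from Lemma 3 and set
$$n=\lceil D+4\rceil a,\qquad h=A_m-D,\qquad \beta=h-2-\ln(D+5).$$
Parts 2–4 give $E_n\ge\beta+1$. Part 1 gives $Z_1+1\le\beta+D+\ln(D+5)+4$. It therefore suffices to prove
$$\beta\le\ell(\rho)-D. \tag{8}$$
We may assume $\beta>0$. Apply Lemma 1 with $T=t_{m+n}$ and any $\sigma\in(0,1]$ such that $B(\sigma)<\beta$. Note that $b\le B<h-2$.

*Step 1: the sum over $U$.* By Lemma 3(3), $z_{m+n}(T)\ge E_n-1>B$. The $m+n$ highest arms thus lie in $U$, and
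$$\sum_{i\in U}\big(y_i(T)-B+1\big)\ \ge\ Z_{m+n}-(m+n)(B-1)\ \ge\ Z_m-mB+m+n. \tag{9}$$

*Step 2: few slow arms start far above the level.* Call an arm $i\in C$ *tall* if $y_i(\tau)>h-1$. For a tall arm, let $\tau-q\ge0$ be the last time up to $\tau$ at which it was not pulled. Then
$$y_i(\tau)=y_i(\tau-q)-(1-r_i)q .$$
By Observation 1, $y_i(\tau-q)\le L(\tau-q)\le b+q$. Hence $r_iq\ge y_i(\tau)-b>1$. Also $y_i(\tau-q)\le Z_1\le h+D+1$, so $(1-r_i)q<D+2$. Together these give $r_i>1/(D+3)$.

The arms $i>m$ have total quota less than $sm$, so at most $(D+3)sm$ of them are tall. Exactly $(m-K)^+$ of the arms $i\le m$ are slow. The number $J$ of slow tall arms therefore satisfies
$$J\le(D+3)sm+(m-K)^+ .$$

*Step 3: the term $X$.* Let there be $m-c$ tall arms. Then $C$ has at most $c$ other members, and each contributes at most $h-b$ to $X$. Hence
$$X\le Z_{m-c}-(m-c)b+c(h-b)+J=Z_m-mb+c(h-A_c)+J,$$
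where $c(h-A_c)$ is read as zero if $c=0$. By Lemma 3(2), $c(h-A_c)\le c\ln(sm/c)<sm$. Since $n>(D+4)sm$, we obtain
$$X<Z_m-mb+n+(m-K)^+. \tag{10}$$

*Step 4: integration.* Substitute (9) and (10) into (1), and use $B=b+\sigma u$. This gives
$$\Gamma(\sigma)\,u<(K-m)^+,\qquad\text{where }\Gamma(\sigma)=m-F(\sigma)-m\sigma. \tag{11}$$
If $K\le m$, then $\Gamma(\sigma)=\sum_{i\le m}\big(1-\max(r_i,\sigma)\big)\ge0$, which contradicts (11). So $K>m$ for every $\sigma\in(0,1]$ with $B(\sigma)<\beta$. As $K(1)=0$, these $\sigma$ form an interval $(0,\sigma^*)$ with $B(\sigma^*)=\beta$.

On this interval $\Gamma(\sigma)=sm-\sum_{i>m}(r_i-\sigma)^+$, which lies in $[(1-\rho)m,\ sm]$, and $\Gamma'=K-m$. Thus (11) gives $B'\le\Gamma'/\Gamma$ almost everywhere. Integrating,
$$\beta\le\ln\frac{s}{1-\rho}=\ell(\rho)-D .$$
This proves (8). Since $T_0$ was arbitrary, the theorem follows. ∎

## 6 Related Work

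Li et al. [3] enforce minimum selection fractions with virtual queues and obtain an asymptotic guarantee. Patil et al. [1, 2] obtain a guarantee at every round under a per-arm cap of order $1/k$. Theorem 1 covers every cap up to $1/(k-1)$ and also applies without a cap.

**Comparison with cup games:** Serving the largest deficits is the greedy strategy in a cup game; see [11] for a recent account. With one processor its backlog is logarithmic in the number of cups [4, 5], and this is tight for fixed rates at full load [5]. With several processors, Bender, Farach-Colton and W. Kuszmaul [7] analyze greedy with spare capacity, and W. Kuszmaul [8] proves an $O(\log k)$ bound without it. These upper bounds allow the rates to vary over time. Theorem 4 shows that fixed rates and spare capacity together remove the dependence on $k$.

The harmonic recurrences in Lemma 3 follow [4, 5, 8]. In particular, the idea of subtracting the record total of the $m$ fullest cups is from [8].

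If a served cup is emptied completely, greedy has constant backlog for fixed rates. Bilò et al. [9] prove the bound 9. J. Kuszmaul [10] proves 4, and 5 for several processors, using the fact that a service of a tall cup removes at least twice the inflow of a round. Our results concern unit service at every load below one.

**Comparison with Gail et al. [6]:** Gail et al. give a tight buffer bound for Longest Queue First with one server. It depends on the channel speeds and is logarithmic in the number of channels. The bound $\Phi(r)$ is of the same kind. We have not been able to compare the two formulas, and we claim no priority for $\Phi$ itself. Denominators of the same form occur in Kleinrock's delay-dependent priority queue [12]. To our knowledge, the thresholds in Corollary 1 and Theorem 3, the matching fixed-rate lower bounds, and Theorem 4 are new.

**Comparison with real-time scheduling:** Our thresholds are properties of Fair-Learn and not of the Fair-MAB problem, since deadline-based schedules can meet quotas up to full load [13, 14]. The constant $1-1/e$ plays the role that $\ln2$ plays for rate-monotonic scheduling [13]. The collapse in Theorem 3 as $\gamma\to1$ resembles the effect found by Dhall and Liu [15]. Counting the work in a busy window, with a term for work carried into it, is standard in this area [16]. Here we use one window for each slope and integrate over the slopes.

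## 7 Discussion and Future Work

Fair-Learn needs no cap on individual quotas as long as a $1/e$ share of the rounds is left unpromised, and no smaller share suffices. Beyond this threshold its worst deficit grows as the logarithm of the inverse unpromised share, for any number of pulls per round.

Two questions remain open. First, for $m\ge2$ and $R\ge1$, Lemma 2 gives the lower bound $1+\ln\frac{m-1}{m-R}$ on the worst-case deficit. We do not know whether this is exact, or whether the term $\ln(D+5)$ in Theorem 4 is needed. Second, our construction uses very many arms, and we have not determined how quickly the threshold for a fixed $k$ approaches $1-1/e$.
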